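\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}

\title[The Second Noether Theorem of Optimal Control]{A Short Proof of the
Second Noether Theorem of Optimal Control, in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49K15, 49S05.}

\keywords{second Noether theorem, gauge symmetry, Pontryagin extremals,
conservation laws.}

\begin{abstract}
Torres (2003) attached $k(m+1)$ currents to a gauge symmetry of an optimal
control problem, allowing weights $\lambda^0,\ldots,\lambda^m$ in the
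invariance condition, and stated that they are constant along Pontryagin
extremals. We determine these currents from one scalar identity. We assume
either an interchange of derivatives, as the original proof does, or a mild
condition on the control and the time change which needs no second
derivatives. Under either assumption, the statement holds along an extremal
exactly when $\lambda^1=\cdots=\lambda^m=0$, or the extremal is abnormal, or
the Lagrangian is constant along it. Examples show that the remaining case
occurs, so the statement as printed is false.
\end{abstract}

\maketitle


\section{Introduction}

In 1918 Emmy Noether \cite{Noether} proved two theorems about the symmetries
of integrals such as
\begin{equation*}
J[x(\cdot)] = \int_a^b L\left(t,x(t),\dot{x}(t)\right) \mathrm{d}t \, .
\end{equation*}
The first deals with transformations that depend on finitely many parameters,
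and gives a first integral for each parameter. It was carried over to optimal
control by Djuki\'c \cite{Djukic}, and more general versions are due to Torres
\cite{TorresEJC,TorresQuasi}.

The second deals with transformations that depend on $k$ arbitrary functions
$p=(p_1,\ldots,p_k)$ and on their first $m$ derivatives. Its optimal control
version is \cite[Theorem~3.1]{Torres}, later applied to problems of Herglotz
type in \cite{SMT}. There the Lagrangian may change by a total derivative and
by a term with constant weights $\lambda^0,\ldots,\lambda^m$. The conclusion is
that $k(m+1)$ explicit functions, the currents, are constant along every
Pontryagin extremal. The only proof we know of is the original one. It
linearizes the $n+1$ invariance equations with respect to each $p_j^{(i)}$,
where $n$ is the number of states, and then recombines the results.

Our purpose is to give a simpler proof. We apply the product rule once, to a
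scalar function built from the finite transformation, and then take $p$ to be a
power of $t$. No linearized system is formed, and nothing beyond elementary
analysis is quoted. One passage to the limit is needed. It can be granted, as
the interchange of derivatives is in \cite{Torres}. We also justify it for
$C^1$ data under a mild condition, which holds for instance whenever the control
is absolutely continuous (see (A) and (B) in \S\ref{sec:main}).

We do not prove the statement exactly as printed, because \emph{it is false}
for some nonzero weights (\S\ref{sec:examples}). Under (A) or (B), we prove it
along every extremal for which it is true, and we identify these extremals.
All extremals qualify if $\lambda^1=\cdots=\lambda^m=0$. Otherwise, those that
qualify are the abnormal ones and those along which $L$ is constant. The
discrepancy arises because the computation in \cite{Torres} treats
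$p,\dot p,\ldots,p^{(m)}$ as independent constants. If the hypothesis is also
read in that way, our identity gives the printed conclusion for arbitrary
weights.

The underlying ideas are classical. The cancellation we use is the one in the
Hamiltonian proof of the first theorem (\emph{see} \cite{Djukic} and the sketch
in \cite[\S2.2]{RochaTorres}). Comparing the coefficients of
$p,\dot p,\ldots$ is standard for gauge systems in mechanics
\cite[\S5]{GarciaPons}, where gauge currents are known to vanish on solutions
\cite[Theorem~5.1]{Sardanashvily}, a phenomenon that goes back to
\cite{Noether}. What we add is the finite form of the computation, which avoids
mixed derivatives, and the exact role of the weights.


\section{The Optimal Control Problem}

Let $\Omega\subseteq\R^r$ be open, and let $L$ and $\varphi$ be $C^1$ maps
from $\R\times\R^n\times\R^r$ to $\R$ and $\R^n$, respectively. As in
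\cite{Torres}, the problem is
\begin{equation*}
\int_a^b L\left(t,x(t),u(t)\right)\mathrm{d}t \rightarrow \min \, , \qquad
\dot{x}(t)=\varphi\left(t,x(t),u(t)\right) \quad \text{a.e.}
\end{equation*}
A solution $(x,u)$ of the differential equation is \emph{admissible} if $x$ is
absolutely continuous and $u:[a,b]\to\Omega$ is measurable and bounded. Put
\begin{equation*}
H(t,x,u,\psi_0,\psi)=\psi_0L(t,x,u)+\psi\cdot\varphi(t,x,u) \, .
\end{equation*}
A \emph{Pontryagin extremal} consists of an admissible pair, a constant
$\psi_0\le0$ and an absolutely continuous covector $\psi$ such that, for almost
every $t$, one has $\dot\psi=-H_x$ and $u(t)$ maximizes
$H(t,x(t),\cdot,\psi_0,\psi(t))$ on $\Omega$. It is \emph{abnormal} if
$\psi_0=0$.

All we need about extremals is the following classical fact \cite{PBGM}. Its
$t$-component is quoted in \cite{Torres}. We include the usual envelope
argument for completeness.

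\begin{lemma}
\label{l:gradient}
Along a Pontryagin extremal, $H$ agrees almost everywhere with a Lipschitz
function $h(t)$, and
\begin{equation}
\label{eq:gradient}
(H_t,H_x,H_u)=(\dot h,-\dot\psi,0) \quad \text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
The functions $x$ and $\psi$ have bounded derivatives, and the closure $K$ of
the range of $u$ is compact. Hence
$h(t)=\max_{v\in K}H(t,x(t),v,\psi_0,\psi(t))$ is Lipschitz. Since
$K\subseteq\overline\Omega$, for almost every $t$ the nonnegative function
$s\mapsto h(s)-H(s,x(s),u(t),\psi_0,\psi(s))$ vanishes at $s=t$ and is
differentiable there. Thus
$\dot h=H_t+H_x\cdot\varphi+\dot\psi\cdot\varphi=H_t$. Finally, $H_u=0$ because
$\Omega$ is open.
\end{proof}

As in \cite{Torres}, the Hamiltonian along an extremal is identified with its
continuous representative $h$.


\section{Main Result}
\label{sec:main}

Fix weights $\lambda^0,\ldots,\lambda^m\in\R^k$ and $C^1$ maps $g=(T,X,U)$ and
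$F$, defined on $[a,b]\times\R^n\times\Omega\times\R^{k(m+1)}$, with values in
$\R\times\R^n\times\R^r$ and $\R$, such that $g(t,x,u,0)=(t,x,u)$. Given an
admissible pair and a curve $q=(q^0,\ldots,q^m)$ in $\R^{k(m+1)}$, we evaluate
$g$ and $F$ at $(t,x(t),u(t),q(t))$. A dot is a total time derivative, and $L$
without arguments means $L(t,x(t),u(t))$.

\begin{definition}[{cf.\ \cite[Definition~3.2]{Torres}}]
The problem is \emph{semi-invariant} under the \emph{gauge symmetry} $g$, along
a given admissible pair, if
\begin{equation}
\label{eq:inv}
\Lambda\dot L+L+\dot F=L(T,X,U)\,\dot T \, , \qquad
\dot X=\varphi(T,X,U)\,\dot T \, ,
\end{equation}
where $\Lambda=\sum_{i=0}^m\lambda^i\cdot q^i$, whenever
$q=(p,\dot p,\ldots,p^{(m)})$ for a polynomial $p:[a,b]\to\R^k$.
\end{definition}

Equations \eqref{eq:inv} are meant in the same sense as the control equation:
the functions differentiated are absolutely continuous, and equality holds
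almost everywhere. This asks nothing of $L$ if all the weights vanish. In
\cite{Torres} the function $p$ is arbitrary, but polynomials will be enough.

Let a subscript $\eps$ indicate that $q$ has been replaced by $\eps q$. We let
$\eps$ tend to zero along a fixed sequence, so that only countably many null
sets occur. For each $q$ under consideration we assume \emph{either one} of the
following.
\begin{itemize}
\item[(A)] For $Z=T,X,F$, the function $\partial_\eps Z_\eps|_{\eps=0}$ is
absolutely continuous, with derivative $\partial_\eps\dot Z_\eps|_{\eps=0}$
almost everywhere.
\item[(B)] The control stays in a compact subset of $\Omega$, and
$\dot T_\eps\to1$ in $L_1$.
\end{itemize}

\begin{remark}
An interchange of derivatives such as (A) is used without comment in
\cite{Torres}. Condition (B) serves to avoid it. Since $T=t$ when $q=0$, the
chain rule gives $\dot T_\eps\to1$ in $L_1$ if $u$ is absolutely continuous, or
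if $T$ does not depend on the control. In the first case all of (B) holds.

The second case is forced, at the points $(t,x(t))$, if \eqref{eq:inv} is
required along all admissible pairs. Indeed, for $a<t_0<b$ and $v,w\in\Omega$,
replace $u$ by $v$ just before $t_0$ and by $w$ just after it. If this is done
on a short enough interval, the trajectory through $(t_0,x(t_0))$ exists on
$[a,b]$. Continuity of $T$ along it gives
$T(t_0,x(t_0),v,\cdot)=T(t_0,x(t_0),w,\cdot)$. If moreover $\Omega=\R^r$, then
(B) holds for every extremal.
\end{remark}

\begin{definition}
The \emph{currents} of \cite{Torres}, along an extremal, are the $k(m+1)$
components of the vectors $C^0(t),\ldots,C^m(t)\in\R^k$ given by
\begin{equation*}
C^i_j=\psi_0\left(\frac{\partial F}{\partial q^i_j}+\lambda^i_jL\right)
+\psi\cdot\frac{\partial X}{\partial q^i_j}
-h\,\frac{\partial T}{\partial q^i_j} \, ,
\end{equation*}
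with the partial derivatives taken at $(t,x(t),u(t),0)$. We set $C^{m+1}=0$.
\end{definition}

\begin{theorem}[Second Noether theorem, corrected]
\label{t:main}
Suppose that the problem is semi-invariant along a Pontryagin extremal, with
\textup{(A)} or \textup{(B)}. Then the currents are absolutely continuous, and
almost everywhere
\begin{equation}
\label{eq:chain}
\dot C^0=0 \, , \qquad
C^i=\psi_0\lambda^iL-\dot C^{i+1} \quad (i=0,\ldots,m) \, .
\end{equation}
All $k(m+1)$ currents are constant along the extremal if and only if
\begin{equation}
\label{eq:criterion}
\lambda^1=\cdots=\lambda^m=0 \, , \quad\text{or}\quad \psi_0=0 \, ,
\quad\text{or}\quad L \text{ is constant along it.}
\end{equation}
In that case $C^i=\psi_0\lambda^iL$ for $i=0,\ldots,m$.
\end{theorem}

\begin{proof}
Fix $q$ and put $H_\eps=H(T_\eps,X_\eps,U_\eps,\psi_0,\psi(t))$. Pairing
$(\psi_0,\psi)$ with \eqref{eq:inv}, written for $\eps q$, gives
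\begin{equation*}
\psi_0\bigl(\eps\Lambda\dot L+L+\dot F_\eps\bigr)+\psi\cdot\dot X_\eps
=H_\eps\dot T_\eps \, .
\end{equation*}
Subtract the case $\eps=0$, whose right-hand side is $h$. By the product rule,
the absolutely continuous function
\begin{equation*}
G_\eps=\psi_0(F_\eps-F_0+\eps\Lambda L)+\psi\cdot(X_\eps-x)-h\,(T_\eps-t)
\end{equation*}
therefore satisfies
\begin{multline*}
\dot G_\eps=\eps\psi_0\dot\Lambda L+(H_\eps-h)(\dot T_\eps-1) \\
+\bigl[H_\eps-h-\dot h\,(T_\eps-t)+\dot\psi\cdot(X_\eps-x)\bigr] \, .
\end{multline*}
By \eqref{eq:gradient}, the bracket is the first-order Taylor remainder of $H$,
so it is $o(\eps)$ almost everywhere. The middle term is $O(\eps)\,o(1)$.
Dividing by $\eps$, and noting that $G_\eps/\eps\to\sum_iC^i\cdot q^i$
pointwise, we find that this sum is absolutely continuous and
\begin{equation}
\label{eq:key}
\ddt\sum_{i=0}^m C^i\cdot q^i=\psi_0L\sum_{i=0}^m\lambda^i\cdot\dot q^i \, .
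\end{equation}
Under (A), the limit passes through $\mathrm{d}/\mathrm{d}t$ by assumption.
Under (B), compactness makes $T_\eps-t$, $X_\eps-x$ and $H_\eps-h$ uniformly
$O(\eps)$. Hence $\dot G_\eps/\eps\to\psi_0\dot\Lambda L$ in $L_1$, with
dominated convergence applied to the bracket, and we pass to the limit after
integrating in $t$.

Now let $q^i=p^{(i)}$. Taking one component of $p$ at a time, we may suppose
$k=1$. The choices $p=1,t,\ldots,t^m$ show in turn that $C^0,\ldots,C^m$ are
absolutely continuous. So \eqref{eq:key} reads
\begin{equation*}
\dot C^0p+\sum_{i=0}^m\bigl(\dot C^{i+1}+C^i-\psi_0\lambda^iL\bigr)p^{(i+1)}=0 \, ,
\end{equation*}
and the choices $p=1,t,\ldots,t^{m+1}$ give \eqref{eq:chain}.

Condition \eqref{eq:criterion} says that $\psi_0\lambda^iL$ is constant for
each $i\ge1$. If it holds, then \eqref{eq:chain} gives $C^i=\psi_0\lambda^iL$
successively for $i=m,\ldots,0$. Thus $C^m,\ldots,C^1$ are constant, and $C^0$
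is constant in any case. Conversely, if all the currents are constant, then so
is each $\psi_0\lambda^iL$, by \eqref{eq:chain}.
\end{proof}

\begin{remark}
\label{r:frozen}
The derivation of \eqref{eq:key} uses no relation among $q^0,\ldots,q^m$.
Suppose that \eqref{eq:inv}, with (A) or (B), is assumed for all
\emph{constant} $q$ instead, so that $p,\dot p,\ldots,p^{(m)}$ are read as
independent parameters. Then the right-hand side of \eqref{eq:key} is zero, and
all $k(m+1)$ currents are constant, whatever the weights. This is the printed
conclusion of \cite{Torres}, but now as a form of the first Noether theorem.
\end{remark}

\begin{remark}
\label{r:gap}
When $p$ is a function of time one has, for $i\ge1$ and smooth data,
\begin{equation*}
\frac{\partial}{\partial p^{(i)}_j}\,\ddt
=\ddt\,\frac{\partial}{\partial p^{(i)}_j}
+\frac{\partial}{\partial p^{(i-1)}_j} \, .
\end{equation*}
The last term is missing from the linearized equations of \cite{Torres}. The
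original argument is therefore incomplete even when the weights vanish. It is
this term that couples $C^i$ to $C^{i+1}$ in \eqref{eq:chain}.
\end{remark}


\section{Examples}
\label{sec:examples}

In all three examples $n=r=k=1$, and (A) holds along the extremals considered.

We begin with the time-optimal problem of \cite[\S4]{Torres}, in which $L=1$,
$\varphi=u$, $\Omega=(-1,1)$, $m=2$, the weights are zero, and
\begin{equation*}
g=\bigl(t+p,\ (1+\dot p)^2x,\ 2\ddot p\,x+(1+\dot p)u\bigr) \, , \qquad F=p \, .
\end{equation*}
By Theorem~\ref{t:main}, the currents $C^0=\psi_0-h$ and $C^1=2\psi x$ found
there are constant, and in fact both are zero. The term discussed in
Remark~\ref{r:gap} already matters here. Without it, the control equation
linearized with respect to $\ddot p$ would read $0=2x(t)$.

Next we show that \eqref{eq:criterion} can fail. Take $L=t$, $\varphi=u$,
$\Omega=\R$, $m=1$, and
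\begin{equation*}
g=(t,\ x+p,\ u+\dot p) \, , \qquad F=-p \, , \qquad
\lambda^0=0 \, , \quad \lambda^1=1 \, .
\end{equation*}
These transformations form a group. Equations \eqref{eq:inv} become
$\dot p+t-\dot p=t$ and $\dot x+\dot p=u+\dot p$, and they hold for every
admissible pair and every $p\in C^1$. So all the hypotheses of
\cite[Theorem~3.1]{Torres} are met. Every admissible pair is an extremal with
$\psi_0=-1$ and $\psi=0$. But then $C^1=\psi_0\lambda^1L=-t$, which is not
constant.

In that example one could have chosen $F=0$ and zero weights instead. Such an
escape is not always available. Take $L=t+u^2$, $\varphi=0$, $\Omega=\R$,
$m=1$, and $g=(t-\dot p,x,u)$. Then \eqref{eq:inv} holds, for all absolutely
continuous controls and smooth $p$, with
\begin{equation*}
F=\tfrac12(T^2-t^2)-p-\dot p\,u^2 \, , \qquad
\lambda^0=0 \, , \quad \lambda^1=1 \, .
\end{equation*}
For any $F$, $\lambda^0$, $\lambda^1$ with this property, the coefficients of
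$\dot u$ and $\ddot p$ in \eqref{eq:inv} give $F_u=-2u\Lambda$ and
$F_{\dot p}=-T-u^2$. Hence $F+\Lambda u^2$ is independent of $u$, and so is its
$\dot p$-derivative $-T+(\lambda^1-1)u^2$. This forces $\lambda^1=1$. Along the
extremal with $u=0$, $\psi_0=-1$ and $\psi=0$ we again get $C^1=-t$.


\section{Concluding Remarks}

Under (A) or (B), identity \eqref{eq:key} settles both readings of
\cite[Theorem~3.1]{Torres}, for normal and abnormal extremals alike, and without
using the group law. With independent constant parameters, the statement holds
as printed. With arbitrary functions, it holds precisely under
\eqref{eq:criterion}, and for zero weights the currents vanish. We make no claim
about extremals for which both (A) and (B) fail. The interchange of derivatives
needed by the original argument is not available for them either.


\begin{thebibliography}{10}

\bibitem{Djukic}
D.~S. Djuki\'c, \emph{Noether's theorem for optimum control systems},
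Internat. J. Control \textbf{18} (1973), 667--672.

\bibitem{GarciaPons}
J.~A. Garc\'{\i}a and J.~M. Pons, \emph{Lagrangian Noether symmetries as
canonical transformations}, arXiv:hep-th/0012094.

\bibitem{Noether}
E.~Noether, \emph{Invariante Variationsprobleme}, Nachr. Ges. Wiss.
G\"ottingen, Math.-Phys. Kl. (1918), 235--257.

\bibitem{PBGM}
L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze and E.~F. Mishchenko,
\emph{The mathematical theory of optimal processes}, Interscience, New York,
1962.

\bibitem{RochaTorres}
E.~A.~M. Rocha and D.~F.~M. Torres, \emph{Quadratures of Pontryagin extremals
for optimal control problems}, arXiv:math/0511355.

\bibitem{SMT}
S.~P.~S. Santos, N.~Martins and D.~F.~M. Torres, \emph{Noether currents for
higher-order variational problems of Herglotz type with time delay},
arXiv:1704.00088.

\bibitem{Sardanashvily}
G.~Sardanashvily, \emph{Noether's first theorem in Hamiltonian mechanics},
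arXiv:1510.03760.

\bibitem{TorresEJC}
D.~F.~M. Torres, \emph{On the Noether theorem for optimal control},
Eur. J. Control \textbf{8} (2002), 56--63.

\bibitem{Torres}
D.~F.~M. Torres, \emph{Gauge symmetries and Noether currents in optimal
control}, Appl. Math. E-Notes \textbf{3} (2003), 49--57; arXiv:math/0301116.

\bibitem{TorresQuasi}
D.~F.~M. Torres, \emph{Quasi-invariant optimal control problems},
Port. Math. (N.S.) \textbf{61} (2004), 97--114.

\end{thebibliography}

\end{document}
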